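# Exact Kernel Cuts: Global Optima and Polynomial Convergence for Clustering with MRF Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Cut minimizes a K-means type clustering term plus a Markov Random Field (MRF) regularizer by alternating graph cuts with updates of the segment means. Its simplest instance is the Chan–Vese model. We prove that for two labels, features of fixed dimension and any submodular regularizer, the *exact global minimum* can be found in strongly polynomial time. For a grey-scale image with $n$ pixels, $O(n^3\log n)$ graph cuts suffice, whatever the precision of the data. For any fixed number of labels and any kernel, we prove that $\alpha$-expansion terminates after polynomially many moves if the means are updated after every move. With an added merging step, the bound is polynomial in the number of labels too. Two nearby statements fail already for grey-scale images with two labels. The usual schedule, which updates the means after a full loop of expansions, can need $2^{\Omega(\sqrt n)}$ iterations. Global minimization becomes NP-hard if the two centers are constrained to be opposite.

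## 1 Introduction and Motivation

Binary segmentation with known appearance models is solved by one graph cut. In most applications the models are unknown and are estimated together with the segments. The energy then contains a high-order clustering term, and it is commonly treated by descent methods with no guarantee on the result or on the number of steps. We provide such guarantees for the joint energy of Tang, Marin, Ben Ayed and Boykov [1].

Let $\Omega$ be a set of $n\ge2$ points. Each point $p$ has a feature $\phi_p$ in a Euclidean space and a weight $w_p\ge1$. We write $w(X)=\sum_{p\in X}w_p$ and $W=w(\Omega)$, so $W=n$ for unweighted data. A labeling $S$ partitions $\Omega$ into segments $S^1,\dots,S^K$, possibly empty. For centers $c=(c_1,\dots,c_K)$ let

$$F(S,c)=\sum_k\sum_{p\in S^k}w_p\|\phi_p-c_k\|^2 .\tag{1}$$

The best center of a non-empty segment is its weighted mean $\mu_k=\mu_k(S)$. With $F(S)=F(S,\mu(S))$, the joint energy is

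$$E(S)=F(S)+R(S),\tag{2}$$

where $R$ is a regularizer. We review the two terms in turn.

### 1.1 Overview of regularizers

For $K=2$ we identify a labeling with the set $S=S^1$ and allow any *submodular* $R$, that is,
$$R(X\cup Y)+R(X\cap Y)\le R(X)+R(Y).$$
This includes unary terms, and hence seeds enforced by large penalties.

For general $K$ we mainly consider

$$R(S)=\sum_k\rho(S^k)+\text{const},\qquad \rho\ \text{submodular},\quad\rho(\emptyset)=0.\tag{3}$$

Merging two segments never increases such a regularizer. The potentials used in [1] have this form.

- The **Potts model** $\sum_{pq}\omega_{pq}[S_p\ne S_q]$ with $\omega\ge0$ [3] has $\rho$ equal to half the cut function.
- A **robust $P^n$-Potts** factor on a set $C$, with threshold $T\le|C|/2$ [4], has $\rho(X)=\min\{T,|C\setminus X|\}-T$.
- A uniform **label cost** [5] has $\rho(X)$ proportional to $[X\neq\emptyset]$.

We measure running time in *graph cuts*, meaning minimizations of a submodular function on subsets of $\Omega$. Each takes strongly polynomial time [6]. For the three potentials above it is a max-flow computation.

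### 1.2 Overview of clustering terms and kernel bounds

For intensities or colors $\phi_p$, unit weights and Potts regularization, (2) is the discrete Chan–Vese model [2]. For an embedding $\phi$ of a positive semi-definite kernel, $F$ is the kernel K-means objective.

Average association (AA), average cut and normalized cut (NC) agree with such an $F$, up to a constant, on labelings with a given number of non-empty segments [1], [7]. For NC the weights are the node degrees, and $W=O(n^2)$ for Gaussian and nearest-neighbor affinities. The *Spectral Cut* energy of [1] is (2) for a low-dimensional embedding built from eigenvectors of the affinities.

Define
$$a_c(X)=F(X,c)+R(X)\ \ge\ E(X).$$
For $c=\mu(S)$ this function is tight at $S$. It is the *kernel bound* of [1].

An $\alpha$-expansion gives label $\alpha$ to an arbitrary set of points. The best one for $a_c$ is found by a graph cut. Two schedules are compared in [1].

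- The **standard schedule**, recommended there, updates the means after a loop over all labels.
- The schedule **$\alpha$-expansion\*** updates them after every move.

A move is made only if it strictly decreases the bound, and a label is discarded once its segment is empty. Both schedules stop at a *fixed point*: a labeling $S$ at which no expansion decreases $a_{\mu(S)}$.

### 1.3 Summary of the approach

#### 1.3.1 Motivation and related work

**Global optimization.** The two-phase Chan–Vese model has been approached by enumeration of quantized means [8], branch-and-bound [9], [10], and convex relaxation [11]. To our knowledge, no exact algorithm polynomial in the input length was known for general edge weights.

For features in $\{0,\dots,U\}^m$ one can try all $n\cdot O(nU)^m$ possible pairs of means. This is exponential in the bit length, and it does not apply to real-valued embeddings. Without a regularizer one can enumerate Voronoi partitions [12]. The analogous enumeration of graph cuts fails, since a parametric cut problem can have exponentially many solutions [13].

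For general concave objectives of low rank there are approximation and smoothed guarantees [16], but exact minimization is NP-hard [14], [15]. In unbounded dimension, even 2-means is NP-hard [17].

**Convergence.** The K-means procedure can take exponential time [18], and predicting its output is PSPACE-complete [19]. Finding a local optimum for single-point moves is PLS-hard [20]. Har-Peled and Sadri [21] bound a variant that moves one point at a time, in terms of the spread of the data. Generic methods reach only approximate local optima [23]. We know of no earlier polynomial bound for reaching an exact fixed point of (2).

**Techniques.** Moving a single point gains more than the K-means bound predicts, because the means move too. This is used in [21] and by Telgarsky and Vattani [22]. A graph cut moves many points in both directions, and their effects on the means can cancel. We overcome the cancellation by submodularity for two labels, and by a second potential function for expansions.

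We also borrow a counting argument of Goemans (see [24]) and the doubling of variables from roof duality (see [26]). Merging steps were used to speed up another clustering local search in [25]. Our lower bounds use geometric weights in the spirit of [13], [15].

#### 1.3.2 Main contributions

- Every binary global minimizer with distinct means is **stable**: a graph cut with nearly correct means returns nearly the same segments (Theorem 1).
- The binary energy is **minimized exactly** with $O(Wm)^{m+1}\,n\log W$ graph cuts for features in $\mathbb R^m$ (Theorem 2). This covers Chan–Vese and Spectral Cut. For arbitrary kernels, the dimension is replaced by the number of significant eigenvalues (Theorem 3).
- Unmodified $\alpha$-expansion\* **converges in polynomially many moves** for fixed $K$, in any dimension (Theorem 4). Small modifications handle unbounded $K$ (Theorem 5) and binary problems with seeds (Theorem 6).
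- The standard schedule can take **exponential time** (Theorem 7), and tying the two centers makes global optimization **NP-hard** (Theorem 8).

These are worst-case results, and "polynomial" means polynomial in $W$. For $K\ge3$ we claim only fixed points. There, even the Potts problem with fixed unary terms is NP-hard [3].

Section 2 proves stability, and Section 3 turns it into global algorithms. Section 4 treats convergence and Section 5 states the lower bounds. The longer proofs are in the appendices.

## 2 Slack of Kernel Bounds

### 2.1 One-way moves

Expanding the squares in (1) gives the slack of a bound:

$$a_c(X)-E(X)=\sum_k w(X^k)\|\mu_k(X)-c_k\|^2=\sum_k\frac{\big\|\sum_{p\in X^k}w_p(\phi_p-c_k)\big\|^2}{w(X^k)}.\tag{4}$$

The sums run over non-empty segments. Until Section 4 we take $K=2$. Call $S$ *proper* if both segments are non-empty, and put $D=D(S)=\|\mu_1-\mu_2\|$.

**Lemma 1 (one-way slack).** *Let $S$ be proper with means $\mu$. Let $S'$ be obtained by moving a non-empty subset $T$ of one segment to the other. Put $z_k=\sum_{p\in T}w_p(\phi_p-\mu_k)$ and $z=\|z_1\|+\|z_2\|$. Then*
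$$a_\mu(S')-E(S')\ge z^2/W\qquad\text{and}\qquad z\ge w(T)\,D .$$

*Proof.* The vectors $w_p(\phi_p-\mu_k)$ sum to zero over $S^k$. By (4), the slack is therefore $\sum_k\|z_k\|^2/w(S'^k)$. If $S'^k$ is empty, then $z_k=0$ and the term is omitted. The Cauchy–Schwarz inequality gives the first claim. The second follows from $z_1-z_2=w(T)(\mu_2-\mu_1)$. ∎

### 2.2 Stability of binary optima

The bound $a_c$ is submodular. If $X$ minimizes it, then for every $S$

$$a_c(S\cup X)\le a_c(S)\qquad\text{and}\qquad a_c(S\cap X)\le a_c(S).\tag{5}$$

Indeed, the two left sides sum to at most $a_c(S)+a_c(X)$, and each is at least $a_c(X)$. So a graph cut splits into two one-way moves, neither of which increases the bound.

**Theorem 1 (stability).** *Let $R$ be submodular and let $S$ be a proper global minimizer of $E$ with $D>0$. Suppose $\|c_k-\mu_k\|\le\varepsilon D$ for $k=1,2$, where $\varepsilon\le1$. Then every minimizer $X$ of $a_c$ satisfies*
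$$w(X\setminus S)\le3\varepsilon W\qquad\text{and}\qquad w(S\setminus X)\le3\varepsilon W .$$
*In particular, $X=S$ if $\varepsilon<1/(3W)$.*

*Proof.* Suppose $T=X\setminus S$ is non-empty. Use the notation of Lemma 1 with $S'=S\cup X$. Since $a_\mu(S)=E(S)\le E(S')$, the lemma gives $a_\mu(S')-a_\mu(S)\ge z^2/W$. With $\delta_k=c_k-\mu_k$ we have

$$a_c(S')-a_c(S)=a_\mu(S')-a_\mu(S)-2\langle z_1,\delta_1\rangle+2\langle z_2,\delta_2\rangle+w(T)\big(\|\delta_1\|^2-\|\delta_2\|^2\big).$$

The left side is non-positive by (5). Using $w(T)D\le z$, we get
$$z^2/W\le2\varepsilon Dz+w(T)\varepsilon^2D^2\le3\varepsilon Dz .$$
Hence $w(T)D\le z\le3\varepsilon DW$. The argument for $S\setminus X$ is symmetric. The last claim holds because every point has weight at least one. ∎

## 3 Data Embeddings and Global Optima

By Theorem 1, it is enough to locate the optimal means to relative accuracy $1/(4W)$. This accuracy depends neither on the regularizer nor on the precision of the features.

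### 3.1 Nets for the means

Translate the features so that $\sum_pw_p\phi_p=0$. Define
$$V=\sum_pw_p\|\phi_p\|^2,\qquad u(S)=\sum_{p\in S}w_p\phi_p,\qquad B(S)=V-F(S).$$
Thus $B(S)\ge0$ is the variance *explained* by $S$, and $E=V-B+R$.

For proper $S$ put $\theta=w(S)/W$, $v=\mu_1-\mu_2$ and $h=\theta(1-\theta)W$. Then $1/2\le h\le W/4$, and

$$\mu_1=(1-\theta)v,\qquad\mu_2=-\theta v,\qquad u(S)=hv,\qquad B(S)=hD^2 .\tag{6}$$

For $S\in\{\emptyset,\Omega\}$ both $u$ and $B$ vanish.

Let $X_0$ be any minimizer of $R$. For every $S$,

$$E(X_0)\le V+R(S)=E(S)+B(S).\tag{7}$$

So $X_0$ is optimal whenever some global minimizer has $B=0$.

Fix a subspace $\mathcal U$ of dimension $m\ge1$, with orthonormal coordinates. For $r>0$ and $0<\varepsilon\le1$, let $\mathcal N(r,\varepsilon)$ consist of the pairs $c=((1-\theta')v',-\theta'v')$, where

- $v'$ runs over the grid of mesh $\varepsilon r/(2m)$ in $[-3r,3r]^m\subset\mathcal U$, and
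- $\theta'$ runs over the multiples of $1/\lceil2/\varepsilon\rceil$ in $[0,1]$.

This net has $O(m/\varepsilon)^{m+1}$ elements.

**Lemma 2 (net).** *If $r\le D\le2r$ and $v$ is within $\varepsilon D/2$ of $\mathcal U$, then some $c\in\mathcal N(r,\varepsilon)$ has $\|c_k-\mu_k\|\le\varepsilon D$ for $k=1,2$.*

*Proof.* Project $v$ onto $\mathcal U$ and round to the grid, so that $\|v'-v\|\le3\varepsilon D/4$. Choose $\theta'$ with $|\theta'-\theta|\le\varepsilon/4$. By (6), $\|c_k-\mu_k\|\le\|v'-v\|+|\theta'-\theta|D$. ∎

### 3.2 Exact optimization in fixed dimension

It remains to guess $D$ within a factor of two. Trying all powers of two allowed by the bit length gives a polynomial algorithm. The next lemma removes the dependence on bit length.

**Lemma 3 (scales).** *With $O(n^2)$ graph cuts one can compute $O(n\log W)$ positive numbers such that every global minimizer with $B>0$ has $r\le D\le2r$ for one of these numbers $r$.*

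*Proof.* See Appendix A. ∎

> **Algorithm 1: Exact Cut**
>
> 1. Center the features. Start a list with a minimizer $X_0$ of $R$.
> 2. For every $r$ from Lemma 3 and every $c\in\mathcal N(r,\frac1{4W})$, with $\mathcal U=\mathbb R^m$, add a minimizer of $a_c$ to the list.
> 3. Return a member of the list with the lowest energy $E$.

**Theorem 2 (exact cut).** *Let $K=2$, let $R$ be submodular and let $\phi_p\in\mathbb R^m$. Algorithm 1 returns a global minimizer of $E$ using $O(Wm)^{m+1}\,n\log W$ graph cuts. For rational data, fixed $m$ and $W\le n^{O(1)}$, it runs in strongly polynomial time.*

*Proof.* Let $S$ be a global minimizer. If $B(S)=0$, then $X_0$ is optimal by (7). Otherwise $S$ is proper and $D>0$. By Lemmas 2 and 3, some pair $c$ tried in Step 2 is within $D/(4W)$ of the means of $S$. By Theorem 1, its graph cut is $S$.

The number of cuts follows from the size of the nets. Each center is computed by polynomially many arithmetic operations and has polynomial bit length. ∎

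The two-phase Chan–Vese model therefore needs $O(n^3\log n)$ graph cuts for grey-scale images and $O(n^5\log n)$ for color images. If both segments must be non-empty, as in NC, fix one point and run the algorithm for each of the $2(n-1)$ ways to seed it and another point with opposite labels.

### 3.3 Arbitrary kernels

Now let the dimension be unrestricted. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\sum_pw_p\phi_p\phi_p^\top$, padded with zeros. They sum to $V$. The non-zero ones are also the non-zero eigenvalues of the centered, weighted kernel matrix $[\sqrt{w_pw_q}\langle\phi_p,\phi_q\rangle]$.

**Theorem 3 (spectral search).** *Let $K=2$ and let $R$ be submodular. Let $0<B_0\le V$ and $0<\varepsilon\le1$, and let $m\ge1$ satisfy $\lambda_{m+1}\le\varepsilon^2B_0/4$. With*
$$O(m/\varepsilon)^{m+1}\log\frac{2V}{\varepsilon B_0}$$
*graph cuts one can compute a list with the following property. For every global minimizer $S$ with $B(S)\ge B_0$, some $X$ in the list has $w(X\setminus S)\le3\varepsilon W$ and $w(S\setminus X)\le3\varepsilon W$. For $\varepsilon=1/(4W)$ the list contains $S$ itself.*

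*Proof.* Put $\emptyset$ and $\Omega$ in the list. They suffice if $\min(\theta,1-\theta)\le\varepsilon$. Otherwise $h\ge\varepsilon W/2$, so $D^2=B(S)/h$ lies between $4B_0/W$ and $2V/(\varepsilon W)$. This range is covered by $O(\log\frac{2V}{\varepsilon B_0})$ values of $r$.

Let $\mathcal U$ be spanned by the top $m$ eigenvectors, and let $e\perp\mathcal U$ be a unit vector. The features are centered, so $u(S)=\sum_pw_p([p\in S]-\theta)\phi_p$. By Cauchy–Schwarz,
$$\langle u(S),e\rangle^2\le h\sum_pw_p\langle\phi_p,e\rangle^2\le h\lambda_{m+1}.$$
Therefore
$$\langle v,e\rangle^2\le\frac{\lambda_{m+1}}h=\frac{\lambda_{m+1}D^2}{B(S)}\le\frac{\varepsilon^2D^2}4 .$$
Add to the list one minimizer of $a_c$ for each $c$ in each net $\mathcal N(r,\varepsilon)$. Lemma 2 and Theorem 1 finish the proof. ∎

The eigenvectors are used only to search for the means. The conclusion concerns the original kernel energy. We note two consequences.

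**A list of constant size.** The value $m=\lceil4V/(\varepsilon^2B_0)\rceil$ is always admissible. For fixed $\varepsilon$, all optima that explain a fixed fraction of the variance are thus approximated by a constant number of graph cuts, for every kernel and every $n$.

**Gaussian kernels.** Consider AA or NC with a Gaussian affinity of fixed bandwidth $\sigma$, on data in a fixed bounded subset of $\mathbb R^N$. Write the affinity as
$$e^{-\|x\|^2/2\sigma^2}\,e^{-\|y\|^2/2\sigma^2}\sum_{j\ge0}\frac{\langle x,y\rangle^j}{\sigma^{2j}j!}.$$
The terms with $j<J$ give a matrix of rank at most $J^N$. The others give a positive semi-definite matrix of trace at most $n\,O(1)^J/J!$. Degree normalization and centering increase neither quantity.

So for $B_0=n^{-O(1)}$ and $\varepsilon=1/(4W)$ we may take $m=O(\log^Nn)$. Then $n^{O(\log^Nn)}$ graph cuts find an exact optimum, unless every optimum has $B<B_0$. In that case $X_0$ is within $B_0$ of the optimal energy, by (7).

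## 4 Convergence of Move-making Algorithms

In this section $K$ and the dimension are arbitrary.

### 4.1 A second potential

Lemma 1 does not extend to expansions. If $\mu_\alpha$ lies midway between two other means, label $\alpha$ can take points from both sides while all three means stay in place. The bound then has no slack.

Such a move increases $F$, because it assigns points to a center that is farther away on average. Progress can therefore be measured by giving $F$ slightly less weight:

$$\Psi(S)=(1-\eta)F(S)+R(S),\qquad\eta=\frac1{4W}.\tag{8}$$

Call $\beta$ a *donor* of an $\alpha$-expansion if it loses points. The *length* $\ell$ of a move $S\to S'$ is the largest of the following distances:

- $\|\mu_\beta(S)-\mu_\alpha(S)\|$ for a donor $\beta$;
- $\|\mu_k(S')-\mu_k(S)\|$ for a label $k$ that remains non-empty.

**Lemma 4 (second potential).** *Let $R$ be arbitrary. Let $S'$ be an expansion of a non-empty label of $S$, of length $\ell$, and let $\mu=\mu(S)$. Then*
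$$\Psi(S)-\Psi(S')\ \ge\ a_\mu(S)-a_\mu(S')+\frac{\ell^2}{8W}.$$

*Proof.* Let $T_\beta$ be the set lost by donor $\beta$. Put $z_\beta=\sum_{p\in T_\beta}w_p(\phi_p-\mu_\beta)$ and $D_\beta=\|\mu_\beta-\mu_\alpha\|$. As in Lemma 1, the slack $G=a_\mu(S')-E(S')$ satisfies $G\ge\sum_\beta\|z_\beta\|^2/W$. The data term of the bound changes by
$$H=F(S',\mu)-F(S,\mu)=\sum_\beta\Big(w(T_\beta)D_\beta^2+2\langle z_\beta,\mu_\beta-\mu_\alpha\rangle\Big).$$
We have $w(T_\beta)\ge1$ and
$$2\eta\|z_\beta\|D_\beta\le\frac{\|z_\beta\|^2}{2W}+\frac\eta2D_\beta^2 .$$
Hence $\eta H\ge\frac\eta2\sum_\beta D_\beta^2-\frac G2$.

Since $F(S')-F(S)=H-G$,
$$\Psi(S)-\Psi(S')=a_\mu(S)-a_\mu(S')+(1-\eta)G+\eta H .$$
The last two terms sum to at least $\frac G4+\frac1{8W}\sum_\beta D_\beta^2$. By (4), $G$ is at least the squared displacement of each surviving mean. ∎

### 4.2 Expansions with immediate updates

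We count moves separately at each scale. The next lemma, which is Goemans' argument [24] applied to vectors, shows that there are few scales. A *dyadic range* is an interval $[2^j,2^{j+1})$ with integer $j$.

**Lemma 5 (few scales).** *For any $n$ vectors, the norms of their subset sums meet $O(n\log n)$ dyadic ranges. If these norms are divided by arbitrary numbers in $[\frac12,W]$, the results meet $O(n\log^2W)$ dyadic ranges.*

*Proof.* Choose one subset for every second range that is met, say $X_1,\dots,X_M$. Each sum has more than twice the norm of the previous one. So distinct subfamilies of these $M$ sums have distinct totals.

The $2^M$ vectors $\sum_{i\in I}\mathbf 1_{X_i}$, for $I\subseteq\{1,\dots,M\}$, are therefore distinct elements of $\{0,\dots,M\}^n$. This gives $2^M\le(M+1)^n$, and $M=O(n\log n)$. Division spreads each range over $O(\log W)$ ranges. ∎

**Theorem 4 (convergence of $\alpha$-expansion\*).** *Let $R$ have the form (3). For any features, any initial labeling and any order of labels, $\alpha$-expansion\* makes at most*
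$$\big(K^{O(K)}\,nW^2\log^2W\big)^{K-1}$$
*moves.*

*Proof.* See Appendix B. ∎

### 4.3 Many labels

The exponent in Theorem 4 comes from groups of nearly equal means. Merging such segments costs little and removes the exponent.

> **Algorithm 2: $\alpha$-expansion\* with merging**
>
> Given a labeling of energy $E_0$ and $0<\varepsilon\le1$, set $\tau^2=\varepsilon E_0/(KW)$. Repeat:
>
> 1. While two segments have means within distance $\tau$, merge them.
> 2. If some expansion decreases the current bound, apply it and update the means. Otherwise stop.

**Theorem 5 (any number of labels).** *Suppose $R\ge0$ and merging two segments never increases $R$. Algorithm 2 stops after at most $10KW^2/\varepsilon$ expansions, at an exact fixed point of energy at most $(1+\varepsilon)E_0$.*

*Proof.* If $E_0=0$, no expansion can decrease the bound, so assume $E_0>0$. Merging segments $X$ and $Y$ increases $F$ by $\frac{w(X)w(Y)}{w(X)+w(Y)}$ times the squared distance between their means. This is at most $W\tau^2/4$. There are fewer than $K$ merges, so together they add at most $\varepsilon E_0/4$ to $E$ and to $\Psi$.

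Each expansion decreases $E$ and has length above $\tau$. By Lemma 4 it decreases $\Psi$ by at least $\varepsilon E_0/(8KW^2)$. The potential $\Psi$ is initially at most $E_0$ and is never negative. ∎

The hypothesis holds for (3) when the constant is chosen so that the one-segment labeling has $R=0$.

### 4.4 Binary segmentation with seeds

Seeds forbid merging and break the form (3). For two labels they can be handled with no extra graph cuts.

> **Algorithm 3: Best of three**
>
> While $S$ is proper, compute a minimizer $X$ of $a_{\mu(S)}$. Stop if $X$ does not decrease the bound. Otherwise replace $S$ by whichever of $X$, $S\cup X$ and $S\cap X$ has the lowest energy $E$.

**Theorem 6 (best of three).** *For $K=2$, any features and any submodular $R$, Algorithm 3 stops after $O(nW^2\log^2W)$ iterations.*

*Proof.* Center the features. Each iteration $S\to S'$ strictly decreases $E$. At least one of $S\cup X$ and $S\cap X$ differs from $S$, so (5) and Lemma 1 give
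$$E(S')\le E(S)-D(S)^2/W.$$
By (6), the means of a proper set $Y$ have norm at most $D(Y)$. Hence (4) gives, for every proper $Y$,
$$E(S')\le a_{\mu(S)}(Y)\le E(Y)+W\big(D(S)+D(Y)\big)^2 .$$

Suppose $j$ iterations start from labelings with $D\in[r,2r)$. Apply the last inequality to the first and the last of these labelings. The $j-2$ iterations between them gain at least $r^2/W$ each, and at most $16Wr^2$ together. So $j\le16W^2+2$. Likewise, at most two iterations start with $D=0$.

Since $D=\|u(S)\|/h$, Lemma 5 bounds the number of ranges. ∎

## 5 Lower Bounds

Both results use two labels, unweighted grey-scale pixels, and a Potts regularizer with non-negative rational weights on the 8-neighbor grid. There are no seeds.

**Theorem 7 (slow standard schedule).** *For every $d\ge1$ there is such an instance with $(4d+2)\times(4d+3)$ pixels and $O(d)$-bit numbers on which the standard schedule, initialized by thresholding at the mean intensity, changes the labeling in $2^{d+1}-2$ consecutive iterations. Every bound it encounters has a unique minimizer.*

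The same holds for the classical Chan–Vese iteration with one exact graph cut per step, which visits the same labelings. On these images, $\alpha$-expansion\* and Algorithm 3 stop after $O(n^3\log^2n)$ moves.

**Theorem 8 (tied centers).** *On such instances it is NP-hard to minimize*
$$E_{\rm tied}(S)=\min_{c\in\mathbb R}F\big(S,(c,-c)\big)+R(S).$$

Both proofs are in Appendix C. For centered intensities, the free and tied models subtract from $V+R(S)$ the quantities
$$\frac{n\,u(S)^2}{|S|\,(n-|S|)}\qquad\text{and}\qquad\frac{4\,u(S)^2}{n},$$
respectively. The first problem is strongly polynomial and the second is NP-hard. So low dimension alone does not explain Theorem 2: the normalization by segment sizes is essential.

## APPENDIX A (proof of Lemma 3)

Put $\bar R=R-\min R$. This function is submodular and non-negative. Hence $\bar R(X\cup Y)$ and $\bar R(X\cap Y)$ are both at most $\bar R(X)+\bar R(Y)$.

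For each pair $p\ne q$, compute with two graph cuts the minimum of $\bar R$ over sets containing exactly one of $p,q$. For $\gamma\ge0$, call two points *$\gamma$-equivalent* if no set with $\bar R\le\gamma$ separates them. These equivalence relations are determined by the computed minima, and they become finer as $\gamma$ grows. So fewer than $2n$ distinct classes occur over all $\gamma$.

Let $S$ be a global minimizer with $B(S)>0$, and set $\gamma=\bar R(S)$. Optimality gives, for every $Y$,

$$B(Y)\le B(S)+\bar R(Y)-\gamma .\tag{A-1}$$

Taking $Y=X_0$ shows that $\gamma\le B(S)$.

Let $C$ be a $\gamma$-class with the largest value of $\|u(C)\|$. The set $S$ is a union of $\gamma$-classes, so
$$D\le2\|u(S)\|\le2n\|u(C)\| .$$

For the opposite estimate, fix $p\in C$. For each $q\notin C$ choose a set $X_q$ with $\bar R(X_q)\le\gamma$ that separates $p$ from $q$. Let $P$ be the intersection of the chosen sets that contain $p$, and let $Q$ be the union of the others. An empty intersection is $\Omega$. Each $X_q$ is a union of classes, so $C=P\setminus Q$ and $u(C)=u(P)-u(P\cap Q)$.

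Let $Y$ be $P$ or $P\cap Q$. If $Y$ is not proper, then $u(Y)=0$. Otherwise $Y$ is built from at most $n-1$ sets $X_q$ by unions and intersections, each set being used once. Thus $\bar R(Y)\le(n-1)\gamma$, and (A-1) gives $B(Y)\le nB(S)$. By (6),
$$\|u(Y)\|^2\le\frac W4B(Y)\le n\Big(\frac W4\Big)^2D^2 .$$
We conclude that
$$\frac{2\|u(C)\|}{\sqrt n\,W}\le D\le2n\|u(C)\| .$$

For each class with $u(C)\ne0$, cover this interval by $O(\log W)$ intervals $[r,2r]$. To avoid square roots, $\|u(C)\|$ may be estimated by its $\ell_1$ norm. This widens the interval by a factor of at most $\sqrt m$, which does not affect the bound in Theorem 2. ∎

## APPENDIX B (proof of Theorem 4)

A *run* is a sequence of consecutive moves of $\alpha$-expansion\* during which no segment becomes empty. At most $K-1$ moves empty a segment, so the other moves form at most $K$ runs. Let $N_K$ be the largest number of moves in a run with at most $K$ labels, at most $n$ points and total weight at most $W$. Clearly $N_1=0$.

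**Epochs.** Consider a run with $K\ge2$ labels. Each move *links* its expanding label to its donors. Cut the run greedily into *epochs*. An epoch ends with the first move at which the links made during that epoch connect all $K$ labels. A final *remainder* may be left, whose links do not connect them.

Take the remainder, or an epoch without its last move. The labels split into two non-empty groups with no link between them, and each group occupies a fixed set of points. By (3), the bound is a sum of one term for each group. So the moves of a group are strictly improving, optimal expansions for the instance restricted to its points and labels. They form a run with fewer labels.

If there are at most $P$ epochs, it follows that

$$N_K+1\le2(P+1)(N_{K-1}+1).\tag{B-1}$$

**Drift of the means.** Put $C_1=1$ and $C_K=11KC_{K-1}$. We prove two claims by induction on $K$.

1. If all moves of an epoch have length at most $\ell$, then throughout the epoch every mean is within $5KC_{K-1}\ell$ of the mean of $\Omega$.
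2. If all moves of a run have length at most $\ell$, then any two positions of one mean are within $C_K\ell$ of each other.

Claim 2 is trivial for $K=1$. For Claim 1, apply Claim 2 to the two groups and add the last move. Any two positions of one mean during the epoch are then within $(C_{K-1}+1)\ell$. Two linked means are within $\ell$ at some moment, and so within $(2C_{K-1}+3)\ell\le5C_{K-1}\ell$ at every moment. The links connect all labels, and the mean of $\Omega$ is a convex combination of the segment means. This proves Claim 1.

For Claim 2, the mean of $\Omega$ is fixed, and a mean moves by at most $C_{K-1}\ell$ during the remainder. Two positions therefore differ by at most $(10K+1)C_{K-1}\ell\le C_K\ell$.

**Range of the potential.** Center the features and drop the constant in (3). Put
$$\Delta(S)=\max_k\|\mu_k(S)\|,\qquad\Psi_0=(1-\eta)V+\rho(\Omega).$$
As before, $F=V-B$, where now $B(S)=\sum_kw(S^k)\|\mu_k\|^2\le W\Delta(S)^2$. Merging all segments shows that $R(S)\ge\rho(\Omega)$. Hence

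$$\Psi(S)\ge\Psi_0-W\Delta(S)^2 .\tag{B-2}$$

Consider a move $S\to S'$ with slack $G=a_\mu(S')-E(S')$. It is at least as good as giving label $\alpha$ to all points, so $a_\mu(S')\le V+W\Delta(S)^2+\rho(\Omega)$. By (4) we also have $B(S')\le2G+2W\Delta(S)^2$. Therefore

$$\Psi(S')=a_\mu(S')-G-\eta V+\eta B(S')\le\Psi_0+2W\Delta(S)^2 .\tag{B-3}$$

**Counting epochs.** By Lemma 4, every move strictly decreases $\Psi$. Suppose $j$ epochs start at labelings with $\Delta\in[r,2r)$. By Claim 1, each contains a move of length at least $r/C_K$. So each decreases $\Psi$ by at least $r^2/(8WC_K^2)$.

After the first move of the first such epoch, $\Psi\le\Psi_0+8Wr^2$ by (B-3). At the start of the last one, $\Psi\ge\Psi_0-4Wr^2$ by (B-2). Hence $j\le96W^2C_K^2+2$. The same two inequalities show that at most two epochs start with $\Delta=0$.

Each value of $\Delta$ has the form $\|u(X)\|/w(X)$. Lemma 5 now gives $P=O(C_K^2\,nW^2\log^2W)$. Since $C_K=K^{O(K)}$, the theorem follows from (B-1). ∎

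## APPENDIX C (proofs of Theorems 7 and 8)

Let $b_1,\dots,b_r$ be positive integers with sum $Z$, and put $\zeta(y)=\sum_ib_iy_i$ for $y\in\{0,1\}^r$. Let $Q(y,y')$ be a linear function plus terms $J_{ij}y_iy'_j$ with $J_{ij}\ge0$. All coefficients are rational.

**Lemma 6 (encoding).** *Put $q=2r+2$. In polynomial time one can construct a $q\times(q+1)$ image of mean intensity zero, non-negative Potts weights on its 8-neighbor grid, and distinct sets $S(y,y')$ with the following properties.*

1. *$S(0,0)$ is the set of pixels of positive intensity.*
2. *Let $\xi=\zeta(y^0)$. The minimizers of the bound at $S(y^0,y^0)$ are the sets $S(y,y')$ that minimize $Q(y,y')-\xi\,(\zeta(y)+\zeta(y'))$.*
3. *Up to complement, the minimizers of $E_{\rm tied}$ are the sets $S(y,y')$ that minimize $Q(y,y')-\frac14(\zeta(y)+\zeta(y'))^2$.*

*Proof.* We first work on a complete graph with $q$ nodes.

**Nodes.** Let $\|Q\|$ be the sum of the absolute values of the coefficients of $Q$. Put $M=10(Z+\|Q\|)$ and $\Lambda=(M+Z)/2$. Take nodes $s,t$ with intensities $M,-M$, and nodes $i,\bar\imath$ with intensities $-b_i,b_i$. Define
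$$S(y,y')=\{s\}\cup\{i:y_i=1\}\cup\{\bar\imath:y'_i=0\}.$$
Property 1 holds. Writing $\Sigma=\zeta(y)+\zeta(y')$, we have $u(S(y,y'))=2\Lambda-\Sigma$.

**Edges.** We choose weights so that, up to a constant,

$$R(S(y,y'))=\frac{16}q\big(Q(y,y')-\Lambda\Sigma\big).\tag{C-1}$$

To do so, let $\chi$ indicate membership in the set. Then $y_iy'_j=\frac12([\chi_i\ne\chi_{\bar\jmath}]+\chi_i-\chi_{\bar\jmath})$, which is an edge plus linear terms. Each linear term is an edge to $s$ or to $t$, according to its sign. The total edge weight is at most $\frac{16}q(2\Lambda Z+2\|Q\|)\le3M^2/q$.

**Property 2.** For every set $X$,
$$F(X,(c,-c))=V+qc^2-4c\,u(X).$$
The set $S(y^0,y^0)$ contains exactly half of the nodes. Its two means are therefore $\pm c$, where $c=4(\Lambda-\xi)/q\ge1.8M/q$.

Adding $s$ to $X$, or removing $t$ from $X$, lowers the data term by $4cM>3M^2/q$. So every minimizer of the bound has the form $S(y,y')$. On these sets, (C-1) shows that the bound equals $\frac{16}q(Q-\xi\Sigma)$ plus a constant.

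**Property 3.** Minimizing over $c$ gives $E_{\rm tied}(X)=V-4u(X)^2/q+R(X)$. If $X$ does not separate $s$ from $t$, then $|u(X)|\le Z$, and the energy is at least $V-0.04M^2/q$. The set $S(0,0)$ has energy at most $V-M^2/q$. So every minimizer has the form $S(y,y')$, up to complement. On these sets the energy equals $\frac{16}q(Q-\Sigma^2/4)$ plus a constant.

**Grid.** Odd–even transposition sort reverses a list of $q$ items in $q$ rounds of disjoint adjacent swaps. Write the $q+1$ successive orders of the nodes as the columns of an image. Each node becomes an 8-connected path of $q+1$ pixels, all given its intensity. Any two paths are vertically adjacent in some column.

Put the edge between two nodes on one such vertical pair, with its weight multiplied by $q+1$. Give the edges along each path a weight above $4q(q+1)M^2$, and give all other edges weight zero. No minimizer cuts a path, since a one-segment labeling would be cheaper. On unions of paths, all energies are $q+1$ times those on the complete graph. ∎

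**Proof of Theorem 7.** First, one loop of two expansions reaches the unique minimizer $X$ of a binary bound $a$. By symmetry, suppose the first expansion minimizes over supersets of the current set, and call its result $Y$. Then $a(Y)\le a(Y\cup X)$, so submodularity gives $a(Y\cap X)\le a(X)$. Thus $X\subseteq Y$, and the second expansion returns $X$.

We build a counter with levels $k=1,\dots,d$. Level $k$ has two bits $e_k,x_k$, both with coefficient $g_k=10^k$ in $\zeta$. Put $Z_k=2\sum_{j\le k}g_j$, so that $Z_0=0$ and $4Z_{k-1}<g_k$. Define
$$H_\xi(y;y')=\sum_kg_k\Big[e_k\big(Z_{k-1}-\tfrac12-\xi'_k\big)+x_k\big(\tfrac12g_k-\xi'_k\big)\Big],\qquad\xi'_k=\xi-2\sum_{j>k}g_jx'_j .$$
Apply Lemma 6 with $r=2d$ and $Q(y,y')=H_0(y;y')+H_0(y';y)$. All numbers have $O(d)$ bits. By Property 2, an iteration starting from $S(y^0,y^0)$ minimizes $H_\xi(y;y')+H_\xi(y';y)$, where $\xi=\zeta(y^0)$.

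We determine a minimizer from the top level down. Suppose the two copies agree above level $k$, and let $\xi_k=\xi-2\sum_{j>k}g_jx_j$. Whatever the remaining bits are:

- switching $e_k$ on changes the objective by $g_k(Z_{k-1}-\frac12-\xi_k)$;
- switching $x_k$ on changes it by $g_k(\frac12g_k-\xi_k+\nu)$, for some $0\le\nu\le2Z_{k-1}<\frac12g_k$.

The same holds for $e'_k$ and $x'_k$. So if $\xi_k\le Z_{k-1}$ or $\xi_k\ge g_k$, every minimizer has
$$e_k=e'_k=[\xi_k\ge Z_{k-1}],\qquad x_k=x'_k=[\xi_k\ge g_k].$$
Call an integer $\xi$ *safe* if this condition on $\xi_k$ holds at every level. For safe $\xi$ the minimizer is unique and has $y=y'$. Its value $\zeta(y)$ is $f_d(\xi)$, where $f_0=0$ and
$$f_d(\xi)=g_d[\xi\ge Z_{d-1}]+g_d[\xi\ge g_d]+f_{d-1}\big(\xi-2g_d[\xi\ge g_d]\big).$$
By induction, every negative integer is safe with $f_d=0$, and $Z_d$ is safe with $f_d(Z_d)=Z_d$.

We claim that the orbit of $0$ under $f_d$ is safe and increases strictly until it reaches $Z_d$, after $T_d=2^{d+1}-2$ steps. This is trivial for $d=0$. For $d\ge1$ the orbit has three parts.

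1. It follows the orbit of $f_{d-1}$ up to $Z_{d-1}$.
2. It moves to $g_d+Z_{d-1}$, and then to $2g_d$, because $Z_{d-1}-g_d<0$.
3. It follows the orbit of $f_{d-1}$ shifted by $2g_d$, and ends at $Z_d$.

All these values are safe, and $T_d=2T_{d-1}+2$. By Property 1, thresholding at the mean starts the algorithm at $\xi=0$. ∎

**Proof of Theorem 8.** We reduce from Max-Cut on a graph with vertices $1,\dots,r$ and a non-empty edge set $\mathcal E$. Apply Lemma 6 with $b_i=4^i$ and
$$Q=\sum_{i\ne j}b_ib_jy_iy'_j+\frac12\sum_ib_i^2(y_i+y'_i)+Q_1,\qquad Q_1=\frac1{4|\mathcal E|}\sum_{ij\in\mathcal E}(y_iy'_j+y_jy'_i-y_i-y_j).$$
With $\delta=y-y'$, the objective in Property 3 equals
$$\frac12\sum_ib_i^2\delta_i^2-\frac14\Big(\sum_ib_i\delta_i\Big)^2+Q_1 .$$

Suppose $\delta\ne0$, and let $j$ be the largest index with $\delta_j\ne0$. Then $|\sum_ib_i\delta_i|\le\frac43b_j$. Since $Q_1\ge-\frac12$, the objective is at least $b_j^2/18-\frac12>0$.

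If $\delta=0$, the objective equals $-\frac1{4|\mathcal E|}\sum_{ij\in\mathcal E}[y_i\ne y_j]$, which is non-positive. So every minimizer of $E_{\rm tied}$ gives a maximum cut. ∎
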